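\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\hd}[1]{\par\smallskip\textit{\textbf{#1}}}
\newcommand{\pf}{\par\textbf{Proof}: }
\newcommand{\eop}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE\bf Exact and Noise-Tolerant MRAC Without Excitation for Switched Linear Systems with Measured Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a model reference adaptive controller with memory for continuous-time switched linear systems whose state and switching signal are measured. The state and input matrices are unknown. The only assumption on the plant is that it could be exponentially stabilized under arbitrary switching if they were known. No excitation, dwell time or parameter bound is required. When there is no noise and the bounded reference is feasible, meaning that regulator equations hold along it, the tracking error is bounded by a fixed number of delayed decaying exponentials, and every excited parameter direction is identified exactly. Under bounded disturbances, measurement noise and infeasibility of any unknown size, the same controller keeps all signals bounded and stops adapting in finite time. Its asymptotic error is at most proportional to that size, whatever the amplitude of the reference. For state tracking, given a prior bound on the complexity of a model-based design, the total time spent more than a relative distance $\varepsilon$ above the noise floor is $O(\log(1/\varepsilon))$, uniformly in the switching signal. The estimation step is nonconvex and the constants are large.
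\end{abstract}

\section{INTRODUCTION}

A switched system moves among finitely many continuous dynamics at instants that the controller often cannot choose \cite{liberzon}. This complicates model reference adaptive control (MRAC), because a subsystem may be visited late, rarely, or too briefly to be identified.

The switched MRAC schemes of \cite{sang,yuan,kersting} assume matching conditions and some knowledge of the input matrices, and obtain parameter convergence from persistent excitation. Patel, Basu Roy and Bhasin \cite{patel} replace persistent excitation by intermittent initial excitation (IIE), using a memory for each subsystem. Their Theorem 1 gives stability under arbitrary switching, and exponential convergence once \emph{every} subsystem has been excited. It assumes known input matrices of full column rank, exact matching and no noise.

In \cite{glush} the input matrices and the switching signal are unknown, but matching, a dwell time and fresh excitation after every switch are needed. For plants that do not switch, partial excitation is treated in \cite{partial}, and the data conditions for convergence of the gains are characterized in \cite{wang1}. The robust version \cite{wang2} proves boundedness under a condition on the data and a sufficiently large signal-to-noise ratio. The data-driven controllers of \cite{rotulo,eising} stabilize discrete-time plants under slow, unmeasured switching.

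For stabilization alone, a search through robust controllers is a classical tool \cite{martensson,fu}. Exact tracking is different, since an arbitrarily small error in a feedforward gain destroys it. The estimator must learn from arbitrarily weak data, and yet it must not be misled when those data are noise. The controller proposed here does both, without knowing which case it faces. The contributions are:
\begin{itemize}
\item Exponential tracking of bounded feasible references, in the absence of noise, for every plant that is stabilizable under arbitrary measured switching. Unlike \cite{patel,glush}, this needs neither excitation nor matching (Theorem 2). For state tracking, the one controller succeeds whenever any model-based controller does (Corollary 2).
\item For the same plants and the same controller, an asymptotic tracking error linear in the noise level, with no condition on the data or on the signal-to-noise ratio, unlike \cite{wang2}. A prior complexity bound adds uniform transient estimates (Theorem 1).
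\item Examples showing that three features of these results are unavoidable in general: late transients, overshoot exponential in the size of the plant, and the need for prior information in the uniform estimate on the input (Section IV).
\end{itemize}

Several ingredients are borrowed. Filtering the data of each subsystem into a memory follows \cite{patel}. Holding a best-fitting model for a fixed time is the supervisory idea of \cite{morse}, and counting the failures of consistent models by a packing argument appears in \cite{ho}. Lemma 1(a) is a version of the converse theorem in \cite{blanchini}; see also \cite{lima}. The memory update adapts the doubling technique of streaming geometry \cite{chan}, and the determinant argument comes from barycentric spanners \cite{awerbuch}.

\textbf{\textit{Notations}}: $|\cdot|$ is the $1$-norm of a vector and the induced norm of a matrix, which is its largest column norm. For a tuple of matrices it is the largest of their norms. Vectors are stacked as $(a,b)$. The matrix measure is $\mu(H)=\max_j(H_{jj}+\sum_{l\ne j}|H_{lj}|)$. It satisfies $\mu(H+H')\le\mu(H)+|H'|$. If $\mu(H(t))\le-\beta$ for all $t$, the transition matrix of $H(t)$ from $\tau$ to $t$ has norm at most $\ee^{-\beta(t-\tau)}$.

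\section{PROBLEM FORMULATION AND PRELIMINARIES}

\subsection{System Description}
The plant is
\begin{equation}\label{plant}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u+d,\qquad y=x+v,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $t\ge0$. All $A_i$ and $B_i$ are unknown. The signal $\sigma$ takes values in $\mathbf S=\{1,\dots,M\}$, is right-continuous, and has finitely many switches in bounded intervals. Let $\mathfrak I_i(t)$ be the indicator of $\sigma(t)=i$. The disturbance $d$ is bounded and measurable, and the noise $v$ is bounded and continuous. The controller measures $y$ and the current value of $\sigma$.

The known reference model and the tracking error are
\begin{equation}\label{ref}
\dot x_m=A_mx_m+B_mr,\qquad e=Cx-C_mx_m .
\end{equation}
The signal $z=(x_m,r)\in\R^\ell$ is piecewise continuous, and $\bar z=\sup|z|<\infty$. The matrices $C,C_m$ are known, with $\im C_m\subset\im C$. \emph{State tracking}, the problem of \cite{patel}, is the case $C=C_m=I_n$.

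The designer chooses a rate $\lambda\ge0$.

\hd{Assumption 1}: There are $\gamma_0\ge1$, $\beta_0>\lambda$ and a causal controller, which may depend on the plant, such that for $d=v=0$ and all $\sigma$, $x(0)$ and $t$,
\begin{equation}\label{stab}
|x(t)|+|u(t)|\le\gamma_0\ee^{-\beta_0t}|x(0)| .
\end{equation}
Here causal means that $u$ is measurable and $u(t)$ is determined by $x(0)$ and $\sigma|_{[0,t]}$. Neither that controller nor $\gamma_0,\beta_0$ is known. For $\lambda=0$ the assumption is just uniform exponential stabilizability.

\subsection{Adaptive Control Law}
A \emph{parameter} is a tuple $\theta=((\hat A_i,\hat B_i,F_i)_{i\in\mathbf S},\Pi)$. It consists of a model of the plant and a proposed trajectory $x=\Pi x_m$, $u=F_\sigma z$. Parameters range over a known real algebraic set $\mathcal P$ on which $C\Pi=C_m$. By default this is the only equation imposed. Prior knowledge, such as the value of $B_i$, may be added.

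Time is divided into \emph{epochs} $[t_k,t_{k+1})$, with $t_0=0$, which are unrelated to the switches of $\sigma$. In each epoch one parameter and one compensator $(K_i,G_i)_{i\in\mathbf S}$ are used:
\begin{equation}\label{law}
\begin{gathered}
u=K_\sigma\chi+F_\sigma z,\qquad \chi=(y-\Pi x_m,\ \eta),\\
\dot\eta=G_\sigma\chi,\qquad \eta(t_k)=0\in\R^s .
\end{gathered}
\end{equation}
Signals defined within an epoch, such as $\chi$, are extended to its right end by continuity. The closed-loop matrices of the model, and the defects in its regulator equations \cite{francis}, are
\begin{gather}
\mathcal A_i=\begin{bmatrix}[\hat A_i\ \ 0]+\hat B_iK_i\\ G_i\end{bmatrix},\\
R_i(\theta)=[\hat A_i\Pi-\Pi A_m,\ -\Pi B_m]+\hat B_iF_i .
\end{gather}

\subsection{Control Objective}
Fix any $\theta^*=((A_i,B_i,F_i^*)_i,\Pi^*)\in\mathcal P$ that contains the true plant. The \emph{perturbation level} of a run is
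\begin{equation}
\nu=\sup|d|+\sup|v|+\sup_t|R_{\sigma(t)}(\theta^*)z(t)| .
\end{equation}
The reference is \emph{feasible} if $\theta^*$ can be chosen so that the last term is zero. The matching conditions of \cite{patel} are the stronger requirement $\Pi^*=I_n$ and $R_i(\theta^*)=0$ for all $i$.

The objective is a single controller, ignorant of $\theta^*$ and $\nu$, for which $e\to0$ exponentially when $\nu=0$, and $\limsup|e|=O(\nu)$ in general.

\subsection{Preliminary Definitions}
\hd{Definition}: Let $N\ge1$ be an integer. A \emph{design of level $N$} is a tuple $c=(\theta,(K_i,G_i)_i,V)$ with $\theta\in\mathcal P$, compensator order $0\le s\le N$ and $V$ invertible, such that $|c|\le N$, $|V^{-1}|\le N$ and
\begin{equation}\label{cert}
\mu(V^{-1}\mathcal A_iV)\le-\lambda-1/N,\qquad i\in\mathbf S .
\end{equation}
The set $\mathcal D_N$ of these designs increases with $N$. It is a finite union of compact semialgebraic sets.

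\hd{Lemma 1}: \textit{(a) Under Assumption 1, $\theta^*$ belongs to a design of some level. (b) If $\theta$ belongs to a design of level $N$, $\theta'\in\mathcal P$ and $|\theta'-\theta|\le1/(4N^4)$, then $\theta'$ belongs to a design of level $2N$.}

\pf (a) Put $\bar A_i=A_i+\beta_0I$. For the plant $(\bar A_i,B_i)$, let $\Omega$ be the set of initial states from which some causal controller keeps $|x|\le1$ and $|u|\le1$ for all $t$ and $\sigma$. This set is bounded, and by superposition it is convex and symmetric. By (\ref{stab}) it contains the ball of radius $1/\gamma_0$.

Start at $x_0\in\Omega$ and hold subsystem $i$ on $[0,h)$. Then $x(h)\in\Omega$, because the controller can be continued from there. If $\bar u$ is the mean input on $[0,h)$, then
\[
x(h)=x_0+h(\bar A_ix_0+B_i\bar u)+O(h^2),
\]
uniformly in $x_0$. Choose $\epsilon\in(0,1)$ with $3\epsilon<\beta_0-\lambda$, and $h\le1$ so small that the remainder has norm at most $\epsilon h/\gamma_0$. Then $x_0+h(\bar A_ix_0+B_i\bar u)\in(1+\epsilon h)\Omega$.

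Let $X=[I_n/\gamma_0\ \ X']$, where the columns of $X'$ form a finite $(\epsilon h/\gamma_0)$-net in $\Omega$. Every point of $\Omega$ equals $Xp$ for some $p$ with $|p|\le1+\epsilon h$. Applying the preceding inclusion to each column of $X$ gives $U_i,P_i$ with
\[
X+h(\bar A_iX+B_iU_i)=XP_i,\quad |P_i|\le(1+\epsilon h)^2 .
\]
So $H_i=(P_i-I)/h-\beta_0I$ satisfies $A_iX+B_iU_i=XH_i$ and $\mu(H_i)\le3\epsilon-\beta_0<-\lambda$. Set
\[
V=\begin{bmatrix}I_n/\gamma_0&X'\\0&I\end{bmatrix},\quad
\begin{aligned}K_i&=U_iV^{-1},\\ G_i&=[0\ \ I]H_iV^{-1}.\end{aligned}
\]
Then $\mathcal A_iV=VH_i$, which gives a design of every sufficiently large level.

(b) Keep $K_i,G_i,V$. The matrix $V^{-1}\mathcal A_iV$ changes by at most $N^2(1+N)|\theta'-\theta|\le1/(2N)$ in norm. \eop

The initial guess $\theta_0$ is any parameter that belongs to a design, and $N_0$ is twice the level of that design. For the default $\mathcal P$ one may take $\hat A_i=-(\lambda+1)I$, $\hat B_i=0$ and $F_i=0$. Let $N_*\ge N_0$ be a level at which $\theta^*$ belongs to a design, and put $k_*=N_*-N_0$. These two numbers are used only in the analysis.

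\subsection{First Layer Filters}
Let $T_k=t_{k+1}-t_k$. In epoch $k$, integrate
\[
\dot\varphi_i=\mathfrak I_i\,(y,u),\qquad\dot\zeta_i=\mathfrak I_i\,z,\qquad i\in\mathbf S,
\]
from zero values at $t_k$, and form the continuous signal
\begin{equation}
\psi(t)=T_k^{-1}\big(y(t)-y(t_k),\,(\varphi_i(t),\zeta_i(t))_i\big)\in\R^q ,
\end{equation}
where $q=n+M(n+m+\ell)$. The measurement is not sampled at the switches, so noise does not accumulate under fast switching. Define a matrix $L(\theta)$, polynomial in $\theta$, by
\begin{equation}\label{L}
L(\theta)\psi=\frac1{T_k}\begin{bmatrix}y(t)-y(t_k)-\sum_i[\hat A_i\ \hat B_i]\varphi_i\\ \sum_iR_i(\theta)\zeta_i\end{bmatrix}.
\end{equation}
For $\theta=\theta^*$, the upper entry in brackets is $v(t)-v(t_k)+\int_{t_k}^t(d-A_\sigma v)$. The epochs will have $T_k\ge4$, so
\begin{equation}\label{true}
|L(\theta^*)\psi(t)|\le2N_*\nu .
\end{equation}

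\subsection{Second Layer Filters and Memory}
Let $\theta_k$ be the parameter used in epoch $k$. A peak detector stores the value $\psi_k$ of $\psi$ at the first maximizer of $|L(\theta_k)\psi(t)|$ on $[t_k,t_{k+1}]$. Put
\[
E_k=|L(\theta_k)\psi_k|,\qquad Q_k=\frac1{T_k}\int_{t_k}^{t_{k+1}}\psi\psi^Tdt .
\]
The \emph{records} of epoch $k$ are $\psi_k$ and the nonzero columns of $Q_k$, the $j$th column being divided by $(Q_k)_{jj}^{1/2}$. The Cauchy--Schwarz inequality and the continuity of $\psi$ give the following.

\hd{Property 1}. The records of an epoch span the same space as its values of $\psi$. For every matrix $L$, each record $p$ satisfies $|Lp|\le\max_t|L\psi(t)|$, the maximum being over that epoch.

\smallskip
The memory is one $q\times q$ matrix $W=[w_1\cdots w_q]$, initially zero. At the end of an epoch its records are inserted one at a time. To insert $p$, perform the following step for $j=1,\dots,q$:
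\begin{itemize}
\item if $|p_j|>2|W_{jj}|$, exchange $p$ and $w_j$;
\item then, if $W_{jj}\ne0$, replace $p$ by $p-(p_j/W_{jj})w_j$.
\end{itemize}
By induction, $W$ stays lower triangular, and the first $j$ entries of $p$ vanish after step $j$. Let $W_k$ be the memory after the records of epochs $0,\dots,k-1$ have been inserted.

\hd{Lemma 2}: \textit{For every matrix $L$,}
\begin{equation}\label{mem}
3^{-q}|LW|\le\max_p|Lp|\le5^q|LW| ,
\end{equation}
\textit{where $p$ ranges over all records inserted so far. In particular, $\im W$ is their span. If the records of a run are bounded, $W$ changes only finitely often.}

\pf Let $\kappa_j$ be the largest $|Lp|$ over all vectors that have entered step $j$, and let $\kappa_{q+1}=0$. The column $w_j$ is zero or one of these vectors, and every multiplier has modulus at most $2$. Hence $|Lw_j|\le\kappa_j$ and $\kappa_{j+1}\le3\kappa_j$. This proves the left inequality.

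Let $w^1,\dots,w^J$ be the successive nonzero values of $w_j$. When $w^{l+1}$ displaces $w^l$, the vector passed on is $w^l-aw^{l+1}$ with $|a|<1/2$. So $|Lw^l|\le\kappa_{j+1}+|Lw^{l+1}|/2$, and backward induction gives
\[
|Lw^l|\le|LW|+2\kappa_{j+1}.
\]
Any other vector entering step $j$ is passed on unchanged, or after subtraction of some $aw^l$ with $|a|\le2$. Therefore $\kappa_j\le2|LW|+5\kappa_{j+1}$, which proves the right inequality.

If the records are bounded, so is $W$, by (\ref{mem}) with $L=I$. Each change of $w_j$ after the first more than doubles the nonzero number $|W_{jj}|$, so there are finitely many changes. \eop

The memory therefore retains the \emph{worst} past residual of every model, up to factors that depend neither on the length of the run nor on the conditioning of the data.

\subsection{Parameter Estimation Design}
Let $\bar N\ge N_*$ be a known upper bound. The default $\bar N=\infty$ needs no prior knowledge. At time $t_k$, choose $(N_k,c_k)$ to solve
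\begin{equation}\label{sel}
\begin{gathered}
\text{minimize}\quad2^N|L(\theta)W_k|\\
\text{over}\quad N_0\le N\le\min(N_0+k,\bar N),\quad c\in\mathcal D_N .
\end{gathered}
\end{equation}
Break ties by the smallest $N$, then the smallest $|\theta-\theta_0|$, then the smallest $s$, and finally lexicographically. Apply (\ref{law}) with the design $c_k$ for the time
\begin{equation}\label{T}
T_k=4N_k^2 .
\end{equation}

The choice exists by compactness. It is semialgebraic, so in exact real arithmetic it can be computed by quantifier elimination. The loop is linear in each epoch, so solutions exist for all $t\ge0$.

For $k\ge k_*$, the design containing $\theta^*$ competes in (\ref{sel}). By (\ref{true}), Property 1 and (\ref{mem}), every record $p$ of an epoch before $k$ then satisfies
\begin{equation}\label{key}
|L(\theta_k)p|\le2^{-N_k}\Gamma\nu,\qquad\Gamma=15^q\,2^{N_*+1}N_* .
\end{equation}
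A sensitive design is thus used only if it explains the data exponentially well in its level. The next section shows that its sensitivity is only polynomial in the level.

\section{STABILITY ANALYSIS}

Throughout, Assumption 1 holds and the controller is (\ref{law}), (\ref{sel}), (\ref{T}). The \emph{known data} are the dimensions, $M$, $\lambda$, $A_m$, $B_m$ and $C$. Given an integer $\hat N$ that bounds $N_*$ and the levels under discussion, put
\[
\beta=\lambda+1/(2\hat N).
\]
The symbols $\gamma,\gamma_1,\gamma_2,\gamma_3$ denote constants, at least $1$, that depend only on $\hat N$ and the known data. The value of $\gamma$ may change from line to line.

\hd{Theorem 1}. \textit{For every switching signal, every initial state and all bounded $z,d,v$, the following hold.}

\textit{(a) All closed-loop signals are bounded, the memory and the design change only finitely often, and}
\begin{equation}\label{asym}
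\limsup_{t\to\infty}|e(t)|\le\gamma_*\nu ,
\end{equation}
\textit{where $\gamma_*$ depends only on $N_*$ and the known data.}

\textit{(b) If $\hat N$ bounds $N_*$ and all $N_k$, then}
\begin{equation}\label{lin}
|x(t)|+|u(t)|\le\gamma\big(\ee^{-\beta t}|x(0)|+\bar z+\nu\big).
\end{equation}

\textit{(c) For state tracking, with the same $\hat N$, with $Y=|x(0)|+\bar z+\nu$, and for every $\varepsilon\in(0,1]$,}
\begin{equation}\label{time}
\operatorname{meas}\{t\ge0:|e(t)|>\gamma\nu+\varepsilon Y\}\le\gamma\log(2/\varepsilon).
\end{equation}
\textit{If $\bar N<\infty$, then (b) and (c) hold with $\hat N=\bar N$, uniformly over all runs. If $\bar N=\infty$, a finite $\hat N$ exists but may depend on the run.}

\smallskip
Uniform exponential convergence would bound the settling time by $O(\log(1/\varepsilon))$. Estimate (\ref{time}) gives the same bound for the total time outside the tolerance, although the switching signal decides when that time is spent.

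The proof uses three estimates for a single epoch. Let $\Pi_k$ be the matrix $\Pi$ of $\theta_k$, and put $a_k=|y(t_k)-\Pi_kx_m(t_k)|$.

\hd{Lemma 3}: \textit{Let $N=N_k\le\hat N$. For $t\in[t_k,t_{k+1}]$,}
\begin{align}
|\chi(t)|&\le N^2\ee^{-(\lambda+1/N)(t-t_k)}a_k+16N^7E_k,\label{A}\\
|\chi(t)|&\le\gamma\big(a_k+|\theta_k-\theta^*|\bar z+\nu\big),\label{B}\\
a_{k+1}&\le\tfrac14\ee^{-\beta T_k}a_k+16N^7E_k+|\Pi_{k+1}-\Pi_k|\bar z.\label{C}
\end{align}

\pf Let $\omega(t)$ be $T_k$ times the sum of the two blocks of $L(\theta_k)\psi(t)$. Then $\omega(t_k)=0$ and $|\omega|\le4N^2E_k$. Substituting (\ref{ref}) and (\ref{law}) into (\ref{L}) gives
\[
\chi(t)=\chi(t_k)+\int_{t_k}^t\mathcal A_\sigma\chi\,d\tau+(\omega(t),0).
\]
Thus $\chi'=\chi-(\omega,0)$ solves $\dot\chi'=\mathcal A_\sigma\chi'+\mathcal A_\sigma(\omega,0)$. By (\ref{cert}), the transition matrix has norm at most $N^2\ee^{-(\lambda+1/N)(t-\tau)}$. Also $|\mathcal A_i|\le3N^2$. The contribution of $\omega$ to $\chi$ is therefore at most $(1+3N^5)\sup|\omega|$, which proves (\ref{A}). Taking $t=t_{k+1}$ and using $N^2\ee^{-2N}<1/4$ gives (\ref{C}).

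For (\ref{B}), the error $\tilde x=x-\Pi^*x_m$ satisfies
\[
\dot{\tilde x}=A_\sigma\tilde x+B_\sigma K_\sigma\chi+B_\sigma(F_\sigma-F^*_\sigma)z+R_\sigma(\theta^*)z+d .
\]
Moreover $\dot\eta=G_\sigma\chi$ and $|\chi-(\tilde x,\eta)|\le\nu+|\theta_k-\theta^*|\bar z$. Apply Gronwall's inequality on an interval of length at most $4\hat N^2$. \eop

\textbf{Proof of Theorem 1}:

\hd{Step 1}: \emph{The levels are bounded.} Only $\bar N=\infty$ needs an argument. We use H\"ormander's inequality \cite[Lemma 2]{hormander}: for a real polynomial $P$ with real zero set $Z$, there are $c_0,\alpha,\alpha'>0$ such that
\begin{equation}\label{hor}
|P(\theta)|\ge c_0(1+|\theta|)^{-\alpha}\operatorname{dist}(\theta,Z)^{\alpha'}
\end{equation}
for all $\theta$, the distance being read as $1$ if $Z$ is empty.

Choose records $p_1,\dots,p_J$, with $J\le q$, that span all records of the run. Write $\mathcal P$ as the zero set of a polynomial $P_0$. Let $P$ be the sum of $P_0^2$ and the squares of all entries of the vectors $L(\theta)p_j$. By (\ref{key}), for all large $k$,
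\[
P(\theta_k)\le q\Gamma^2\nu^24^{-N_k},\qquad|\theta_k|\le N_k .
\]
Suppose that $N_k$ is unbounded. Then (\ref{hor}) shows that $Z$ is nonempty, and that $\operatorname{dist}(\theta_k,Z)\le1/(4N_k^4)$ for some $k$. By Lemma 1(b), some $\theta'\in Z$ belongs to a design of level $N'=2N_k$. Since $L(\theta')W_l=0$ for every $l$, this design has zero cost in (\ref{sel}), and it is admissible for $l\ge N'$. The tie rule gives $N_l\le N'$ for all such $l$, a contradiction.

\hd{Step 2}: \emph{Proof of (b).} Put
\[
\delta_k=\inf_{l>k}|L(\theta_k)-L(\theta_l)|\le\gamma .
\]
For $k\ge k_*$, applying (\ref{key}) to the later parameters gives $E_k\le\Gamma\nu+\delta_k|\psi_k|$. By (\ref{B}), $|\psi_k|\le\gamma(a_k+\bar z+\nu)$. Hence (\ref{C}) yields
\begin{equation}\label{rec}
a_{k+1}\le\varrho_k\ee^{-\beta T_k}a_k+\gamma(\bar z+\nu)
\end{equation}
with $\varrho_k=\frac14+\gamma_1\delta_k$. For $k<k_*$, (\ref{B}) gives (\ref{rec}) with $\varrho_k=\gamma$.

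The matrices $L(\theta_k)$ with $\delta_k>1/(4\gamma_1)$ are more than $1/(4\gamma_1)$ apart and lie in a ball of radius $\gamma$. Their number is therefore bounded in terms of $\hat N$ and the known data. So $\varrho_k\le1/2$ except for at most $\gamma$ indices, at which $\varrho_k\le\gamma$. Any product of $j$ consecutive factors $\varrho_k$ is then at most $\gamma2^{-j}$. Iterating (\ref{rec}) gives
\[
a_k\le\gamma(\ee^{-\beta t_k}a_0+\bar z+\nu).
\]
Since $a_0\le|x(0)|+N_0\bar z+\nu$, (\ref{B}) and (\ref{law}) prove (\ref{lin}). They also show that $\chi$ and $\psi$ are bounded by $\gamma Y$.

\hd{Step 3}: \emph{Proof of (a).} The records are bounded by Property 1, so $W_k$ is eventually constant by Lemma 2. For $k\ge\hat N$, the choice in (\ref{sel}) is also the choice over the fixed range $N_0\le N\le\min(\hat N,\bar N)$. So $(N_k,c_k)$ is eventually constant. Call the final level $N$.

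For large $k$, (\ref{key}) now gives
\[
E_k=|L(\theta_{k+1})\psi_k|\le2^{-N}\Gamma\nu .
\]
By (\ref{C}), $\limsup a_k\le22N^72^{-N}\Gamma\nu$. By (\ref{A}), $\limsup|\chi|\le38N^92^{-N}\Gamma\nu$. Finally $e=C(y-\Pi_kx_m-v)$, so (\ref{asym}) holds with
\[
\gamma_*=|C|\Big(1+38\,\Gamma\sup_{N\ge1}N^92^{-N}\Big).
\]
This constant does not involve the final level.

\hd{Step 4}: \emph{Proof of (c).} Here $\Pi_k=I_n$ for all $k$. If $Y=0$ then $e\equiv0$, so assume $Y>0$. By Step 2 there is $\gamma_2$ with $a_k\le\gamma_2Y$, $|\psi_k|\le\gamma_2Y$ and $|L(\theta_k)|\le\gamma_2$.

Fix $\rho\in(0,1]$. Let $D_k$ be the largest absolute determinant of $q$ vectors taken from $\psi_0,\dots,\psi_{k-1}$ and the columns of $\rho YI_q$. Put $g_k=D_{k+1}/D_k\ge1$. We have $D_0=(\rho Y)^q$, and $D_k\le(\gamma_2Y)^q$ by Hadamard's inequality. Therefore
\begin{equation}\label{vol}
\sum_k\log_2g_k\le q\log_2(\gamma_2/\rho).
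\end{equation}

Let $k\ge k_*$, and expand $\psi_k$ in a basis that attains $D_k$. By Cramer's rule, all coefficients have modulus at most $g_k$. So (\ref{key}) gives $E_k\le qg_k(\Gamma\nu+\gamma_2\rho Y)$. With $\Lambda=16\hat N^7q(\Gamma\nu+\gamma_2\rho Y)$, Lemma 3 becomes
\[
a_{k+1}\le a_k/4+\Lambda g_k,\qquad|\chi(t)|\le\hat N^2a_k+\Lambda g_k .
\]
Put $b_k=\max(a_k/\Lambda,8)$. Then $b_{k_*}\le8/\rho$ and $b_{k+1}\le g_kb_k$. If $g_k\le2$ and $b_k>16$, then $b_{k+1}\le b_k/2$.

By (\ref{vol}), at most $q\log_2(\gamma_2/\rho)$ epochs have $g_k>2$. Since $b_k\ge8$, at most $(q+1)\log_2(\gamma_2/\rho)$ epochs $k\ge k_*$ have $g_k\le2$ and $b_k>16$. In every other epoch $k\ge k_*$,
\[
|e|\le|\chi|+\nu\le18\hat N^2\Lambda+\nu\le\gamma_3(\nu+\rho Y).
\]
Take $\rho=\varepsilon/\gamma_3$. The excluded epochs have total length at most
\[
4\hat N^2\big(k_*+(2q+1)\log_2(\gamma_2\gamma_3/\varepsilon)\big),
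\]
which proves (\ref{time}). \eop

When $\nu=0$, the estimates are uniform even for $\bar N=\infty$.

\hd{Theorem 2}. \textit{Let $\nu=0$ and $\Delta=|\theta_0-\theta^*|$. Then $N_k\le N_*$ for all $k$, and the following hold with $\hat N=N_*$ for every switching signal and initial state.}

\textit{(a) $|\theta_k-\theta^*|\le\gamma\Delta$ for all $k$. After the time $t_{k_*}\le4N_*^3$, the design changes at most $q$ times.}

\textit{(b) There is a set $\mathcal T$ of at most $q+1$ instants, depending on the run, such that}
\begin{multline}\label{exp}
|e(t)|\le\gamma\ee^{-\beta t}|x(0)-\Pi^*x_m(0)|\\
+\gamma\Delta\bar z\sum_{\tau\in\mathcal T,\ \tau\le t}\ee^{-\beta(t-\tau)} .
\end{multline}
\textit{In particular, $e\to0$ exponentially with rate $\beta>\lambda$.}

\textit{(c) For $k\ge k_*$ and every $i$, the model in $\theta_k$ satisfies}
\begin{equation}\label{id}
[\hat A_i-A_i,\ \hat B_i-B_i]\int_0^{t_k}\mathfrak I_i\,(x,u)(x,u)^Tdt=0 .
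\end{equation}

\pf For $k<k_*$ we have $N_k\le N_0+k<N_*$. For $k\ge k_*$, the design containing $\theta^*$ has zero cost, so $N_k\le N_*$ and $L(\theta_k)W_k=0$. For these $k$ the choice in (\ref{sel}) depends only on $\im W_k$.

Call an epoch $k\ge k_*$ \emph{quiet} if $\im W_{k+1}=\im W_k$. In a quiet epoch, $c_{k+1}=c_k$ and $E_k=0$. The spaces $\im W_k$ increase, so at most $q$ epochs $k\ge k_*$ are not quiet.

If $\Delta\le1/(4N_0^4)$, Lemma 1(b) places $\theta^*$ in a design of level $N_0$. The tie rule then gives $|\theta_k-\theta_0|\le\Delta$ for all $k$. Otherwise $|\theta_k-\theta^*|\le2N_*\le8N_*^5\Delta$. This proves (a).

Put $b_k=\ee^{\beta t_k}a_k$. In a quiet epoch, (\ref{A}) and (\ref{C}) give $\ee^{\beta t}|\chi(t)|\le N_*^2b_k$ and $b_{k+1}\le b_k$. In any other epoch, (\ref{B}) and (a) bound both $\ee^{\beta t}|\chi(t)|$ and $b_{k+1}$ by
\[
\gamma\big(b_k+\ee^{\beta t_k}\Delta\bar z\big).
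\]
This second bound is used at most $k_*+q$ times, and $b_0\le|x(0)-\Pi^*x_m(0)|+\Delta\bar z$. Let $\mathcal T$ consist of $0$ and the starting times of the epochs $k\ge k_*$ that are not quiet. The epochs $k<k_*$ start before $4N_*^3$, so their terms are absorbed into the term $\tau=0$. Since $|e|\le|C||\chi|$, (\ref{exp}) follows.

By Property 1 and Lemma 2, for $k\ge k_*$ the matrix $L(\theta_k)-L(\theta^*)$ annihilates all values of $\psi$ from earlier epochs. Differentiating its upper block gives $[\hat A_\sigma-A_\sigma,\ \hat B_\sigma-B_\sigma](x,u)=0$ almost everywhere on $[0,t_k]$. This proves (c). \eop

The setting of \cite[Theorem 1]{patel} is a special case. There $C=C_m=I_n$ and $d=v=0$, the $B_i$ are known and have full column rank, and the matching conditions hold. Choose $\lambda$ with $A_m+\lambda I$ Hurwitz, and define $\mathcal P$ by $\Pi=I_n$, $\hat B_i=B_i$ and $R_i(\theta)=0$. The $F_i$ are then the usual MRAC gains. The matching feedback verifies Assumption 1 for every model in $\mathcal P$, so every initial guess in $\mathcal P$ is allowed.

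\hd{Corollary 1}. \textit{In this setting, let $\xi(t)=|e(t)|+|\theta_k-\theta^*|$ in epoch $k$. Without any excitation, $\xi(t)\le\gamma(1+\bar z)\xi(0)$ and $e\to0$ with rate $\beta$. If the IIE condition of \cite{patel} holds along the run for every subsystem by time $T_f$, then $\theta_k=\theta^*$ whenever $t_k\ge\max(T_f,t_{k_*})$, and}
\[
\xi(t)\le\gamma(1+\bar z)\xi(0)\ee^{-\beta(t-T_f)},\qquad t\ge T_f .
\]
\textit{The constants do not depend on the degree of excitation.}

\pf The first two claims are Theorem 2(a),(b). The IIE regressor of subsystem $i$ is obtained by filtering $x$ over the active phases of that subsystem, from a zero initial value. So IIE implies $\int_0^{T_f}\mathfrak I_ixx^Tdt>0$. Then (\ref{id}) gives $\hat A_i=A_i$, and $R_i(\theta_k)=0$ gives $F_i=F_i^*$. The first such epoch starts by $T_f+8N_*^3$. From then on $E_k=0$, and (\ref{A}), (\ref{C}) give the decay. \eop

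For state tracking the hypotheses cannot be weakened. Let $d=v=0$, let $A_m$ be Hurwitz, and let $\mathcal R$ be the reachable subspace of $(A_m,B_m)$. Say that a causal controller \emph{solves the tracking problem} if it has two properties:
\begin{itemize}
\item for $z\equiv0$, it satisfies (\ref{stab}) with some $\gamma_0$ and $\beta_0>0$;
\item $e\to0$ for all $\sigma$, all initial states and all bounded piecewise constant $r$.
\end{itemize}

\hd{Corollary 2}. \textit{For state tracking, the following are equivalent.}

\textit{(i) Some controller, designed with full knowledge of the plant, solves the tracking problem.}

\textit{(ii) Assumption 1 holds with $\lambda=0$, and $(A_i-A_m)\mathcal R+\im B_m\subset\im B_i$ for all $i$.}

\textit{(iii) The default adaptive controller with $\lambda=0$, driven by $r$ and the zero-state response of (\ref{ref}), solves the tracking problem, and $e\to0$ exponentially.}

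\pf Assume (i), which contains Assumption 1. Take $\sigma\equiv i$, a vector $w$ with $w^TB_i=0$, a point $\bar x\in\mathcal R$ and an input value $\bar r$. Choose a periodic piecewise constant $r$ that, in each period, steers $x_m$ from $0$ to $\bar x$, then equals $\bar r$ for a while, and then returns $x_m$ to $0$. The function
\[
w^T\big((A_i-A_m)x_m-B_mr\big)=w^T(\dot e-A_ie)
\]
is periodic. Since $e\to0$, its integral over every interval is zero. So it vanishes almost everywhere, and $w^T((A_i-A_m)\bar x-B_m\bar r)=0$. This proves (ii).

Assume (ii). The zero-state response stays in $\mathcal R$. It is therefore feasible, with $F_i^*=B_i^+[A_m-A_i,\ B_m]$, where $B_i^+$ is the pseudoinverse. It differs from $x_m$ by a decaying exponential. So (iii) follows from Theorem 2 and (\ref{lin}) with $\hat N=N_*$. Finally, (iii) implies (i). \eop

\hd{Remark}: If $(A_m,B_m)$ is controllable, the inclusion in (ii) is the matching condition. Matching is thus forced when the whole state must follow every reference. Theorems 1 and 2 dispense with it for output tracking and for individual references.

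\hd{Remark}: The controller is far more expensive than the gradient law of \cite{patel}, and no efficient method for (\ref{sel}) is claimed. Its overshoot constants are also worse: they depend on the plant and the initial guess through $N_*$, and the bounds in Corollary 1 grow with $\bar z$. The level $\nu$ in (\ref{asym}) is a supremum over the whole run, because the memory does not forget. Unmeasured switching, treated in \cite{glush,rotulo,eising}, is not covered.

\section{EXAMPLES}

The lower bounds below apply to every deterministic causal controller with a well-posed closed loop. Examples 1 and 3 use the reference $\dot x_m=-x_m+r$ with $x_m\equiv r\equiv1$.

\hd{Example 1}: \emph{The delayed terms in (\ref{exp}) cannot be dropped in general.} Let $e=x_1-x_m$, $A_1=0$, $B_1=I_2$ and
\[
A_2=\begin{bmatrix}-\alpha&1\\0&0\end{bmatrix},\quad B_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad\alpha\in\{1,2\}.
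\]
The unknown $\alpha$ enters outside $\im B_2$. The feedbacks $u=-x$ in subsystem 1 and $u=(0,-x_1-x_2)$ in subsystem 2 give $\frac{d}{dt}x^Tx\le-2x^Tx$. The reference is feasible with $\Pi^*=(1,\alpha)$ and $F_i^*=0$. So both theorems apply for $\lambda<1$.

Let $\sigma$ switch once, from 1 to 2, at time $\tau$. Suppose that a controller keeps $|x|+|u|\le U$, with $U\ge1$, for both plants. The state $x(\tau)$ does not depend on $\alpha$. If $|e(\tau)|\le1/2$, the two possible values of $\dot x_1(\tau^+)$ differ by at least $1/2$, so one has modulus at least $1/4$. After the switch, $|\ddot x_1|\le5U$. For that plant, $x_1$ moves by at least $1/(160U)$ in the time $1/(20U)$.

Hence, for one of the plants, $|e|\ge1/(320U)$ somewhere in $[\tau,\tau+1]$, however large $\tau$ is.

\hd{Example 2}: \emph{The overshoot must grow exponentially with the size of the plant.} Take $z\equiv0$, one input, $M=2J$, and the $3J+1$ states $p_0,\dots,p_J$ and $f_j,g_j$ for $1\le j\le J$. For each $j$, let $h_j$ denote one of $f_j,g_j$; which one is unknown. In every subsystem, each state $w$ obeys $\dot w=-w$, with these exceptions:
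\begin{align*}
\sigma=2j-1:\quad&\dot p_{j-1}=-2p_{j-1},\\
&\dot f_j=-f_j+p_{j-1}/2+u,\\
&\dot g_j=-g_j+p_{j-1}/2-u;\\
\sigma=2j:\quad&\dot h_j=-2h_j,\quad\dot p_j=-p_j+64h_j .
\end{align*}
If the plant is known, $u=\pm p_{j-1}/2$ cancels the inflow to $h_j$. The $1$-norm with weight $64$ on every $h_j$ then decays with rate $1$. So (\ref{stab}) holds with $\gamma_0=96$ and $\beta_0=1$ for every $J$.

Now start with $p_0=1$ and all other states zero. Run the subsystems $1,\dots,2J$ in order, each for the time $\ln2$. If subsystem $2j-1$ starts with $p_{j-1}=a$, it ends with $f_j+g_j=a/4$, whatever the input. Nothing so far depends on the choice of $h_j$, so choose it with $|h_j|\ge|a|/8$. Subsystem $2j$ then ends with $|p_j|\ge2|a|$.

For one of these plants, therefore, $|x|$ reaches $2^{M/2}|x(0)|$.

\hd{Example 3}: \emph{Without prior information, (\ref{lin}) cannot be uniform.} Let $\dot x=-x+b_\sigma u$ and $e=x-x_m$, with $x(0)=1$, $b_1=1$ and $b_2\in(0,1]$. Suppose that, without noise, a controller makes $e$ decay exponentially for every $b_2$ and $\sigma$.

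Fix $U\ge1$ and $h\in(0,1)$. Take $b_2=1/(2U)$, and let subsystem 2 be active exactly on the intervals $[j,j+h/j^2)$, $j\ge1$. If $|u|\le U$ always, then $\dot x\le-1/4$ on all late visits. The $j$th visit would change $e$ by at least $h/(4j^2)$, contradicting exponential decay. So $\tau=\inf\{t:|u(t)|>U\}$ is finite.

Apply the same input to the plant with $b_2=1$, and call its state $x'$. The difference $v=x-x'$ satisfies
\[
|v(t)|\le\int_0^t\mathfrak I_2|u|\,dt'\le3Uh
\]
until slightly after $\tau$. With this noise, the plant with $b_2=1$ produces the same measurements, so its input also exceeds $U$.

Since $U$ and $h$ are arbitrary, one fixed plant receives arbitrarily large inputs under arbitrarily small noise. Each run of the proposed controller is nevertheless bounded, and (\ref{asym}) holds with one constant for all of them.

\end{document}
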